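# A Rank Argument for the Ensemble Mean Weight of Stationary Kalman Filtering with Second-Order Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ishizaki, Kawaguchi, Yano, and Hanado showed that the stationary Kalman filter for an ensemble of second-order atomic clocks leaves exactly one ensemble mean uncorrected. Its weights are inversely proportional to the variances of the random walk frequency noise. This paper gives a simpler proof of their theorem, including its formula for the error cross covariance. As in the original setting, $N-1$ linearly independent phase differences of $N$ clocks are measured, and the random walk frequency noise and the measurement noise have positive definite covariances. The proof reads both implications and the covariance formula from one $2\times2$ block identity. It uses neither the stability of the filter nor the uniqueness of the stationary solution. As supplements, we prove convergence to the stationary filter, which the original theorem presupposes, and recover its consequence for clock synchronization.

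## 1 Introduction

### 1.1 Background

A composite clock estimates the states of several atomic clocks by applying a Kalman filter to their phase differences [2]. Since the common phase and frequency are never measured, part of the error covariance grows without bound, and several methods have been devised to remove that part [2], [3]. The filter also chooses how the clocks are weighted, but its recursion does not display the choice.

For identical clocks and a scalar initial covariance, Yan et al. [4], [5] showed that the filter never corrects the simple average. Ishizaki et al. [1, Theorem 3] settled the stationary case for second-order clocks with different noise levels. They proved that the gain of an ensemble mean vanishes if and only if its weight is the one that is optimal for the long-term Allan variance. This is the central result of [1], as it identifies Kalman filtering as an instance of their explicit ensemble mean (EEM) synchronization.

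To our knowledge, the proof in [1] is the only one available. It first rewrites the filter in an observable canonical basis. It then shows that the equation for the stationary cross covariance has a unique solution, using the stability of the observable filter, the matrix inversion lemma, vectorization, and the spectrum of a Kronecker product. Necessity of the weight is obtained by comparing blocks. Sufficiency is obtained separately, by substituting a candidate covariance and appealing to uniqueness. The extension of the filter to mixed ensembles by Dey et al. [6] uses the same uniqueness argument.

### 1.2 Contributions

We show that the uniqueness argument, and everything it rests on, can be dropped. In steady state, the covariance removed by a measurement equals the covariance added by a prediction. Two features of this balance decide the matter.

- Its frequency block has full column rank, which determines the image of the frequency gain.
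- Its two off-diagonal blocks coincide, which places the columns of the phase gain in the same image.

Necessity and sufficiency follow together, and the covariance formula is then read from the same identity. The complete proof occupies Sections 3.1 and 3.2 and cites no other result.

Some ingredients are borrowed. The observation that the non-divergent part of the covariance obeys a closed recursion is [1, Lemma 1], which we rederive in Section 2.2. The necessity proof in [1] also inspects the frequency block, but only after setting the gain to zero. Equating entries of a steady-state covariance equation is the classical way to derive the scalar $\alpha$–$\beta$ tracking filter [7], [8]. The step added here is to keep the unknown gain in the equation, in factored form, and to cancel a square factor by counting rank.

### 1.3 Mathematical Preliminaries

We write $\mathbb{1}_N$ for the all-ones vector, $I_N$ for the identity matrix, and $\otimes$ for the Kronecker product. Positive definite and semidefinite matrices are understood to be symmetric. A square matrix is *stable* if all its eigenvalues lie in the open unit disk. A *weight* is a vector $q\in\mathbb{R}^N$ with $q^{\sf T}\mathbb{1}_N=1$.

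## 2 Problem Setting

### 2.1 Ensemble Atomic Clock Model

Let $N\ge2$ clocks be sampled at an interval $\tau>0$, and put

$$
A:=\begin{bmatrix}1&\tau\\0&1\end{bmatrix},\qquad
B:=\begin{bmatrix}\tau\\1\end{bmatrix},\qquad
C:=\begin{bmatrix}1&0\end{bmatrix}.
$$

The measured differences are specified by any $V\in\mathbb{R}^{(N-1)\times N}$ with $\ker V=\operatorname{im}\mathbb{1}_N$. The state $x[k]\in\mathbb{R}^{2N}$ lists the $N$ phases and then the $N$ frequencies. The model is

$$
x[k+1]=\boldsymbol{A}x[k]+\boldsymbol{B}u[k]+v[k],\qquad
y[k]=\boldsymbol{C}x[k]+w[k],
\tag{1}
$$

where $\boldsymbol{A}:=A\otimes I_N$, $\boldsymbol{B}:=B\otimes I_N$, and $\boldsymbol{C}:=C\otimes V$. The noises $v$ and $w$ are independent zero-mean white Gaussian processes. The covariance $\boldsymbol{R}$ of $w$ is positive definite, and that of $v$ is

$$
\boldsymbol{Q}:=\begin{bmatrix}\varGamma&\frac{\tau^2}{2}\Sigma_2\\[2pt]\frac{\tau^2}{2}\Sigma_2&\tau\Sigma_2\end{bmatrix},
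\qquad
\varGamma:=\tau\Sigma_1+\frac{\tau^3}{3}\Sigma_2 .
$$

The white frequency noise matrix $\Sigma_1$ is positive semidefinite, and the random walk frequency noise matrix $\Sigma_2$ is positive definite. Both are diagonal in [1], but we do not need this. The weight of interest is

$$
q_\infty:=\frac{\Sigma_2^{-1}\mathbb{1}_N}{\mathbb{1}_N^{\sf T}\Sigma_2^{-1}\mathbb{1}_N}.
$$

For the relative states, put $\boldsymbol{V}:=I_2\otimes V$, $\boldsymbol{A}_o:=A\otimes I_{N-1}$, $\boldsymbol{B}_o:=B\otimes I_{N-1}$, and $\boldsymbol{C}_o:=C\otimes I_{N-1}$. Then

$$
\boldsymbol{V}\boldsymbol{A}=\boldsymbol{A}_o\boldsymbol{V},\qquad
\boldsymbol{C}=\boldsymbol{C}_o\boldsymbol{V}.
\tag{2}
$$

### 2.2 Stationary Kalman Filtering

The prior covariance $P^-[k]$, posterior covariance $P[k]$, and gain $H[k]$ of the Kalman filter satisfy

$$
\begin{aligned}
S[k]&=\boldsymbol{C}P^-[k]\boldsymbol{C}^{\sf T}+\boldsymbol{R},&
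H[k]S[k]&=P^-[k]\boldsymbol{C}^{\sf T},\\
P^-[k]-P[k]&=H[k]S[k]H^{\sf T}[k],&
P^-[k+1]&=\boldsymbol{A}P[k]\boldsymbol{A}^{\sf T}+\boldsymbol{Q}.
\end{aligned}
\tag{3}
$$

Multiply the last two equations on the right by $\boldsymbol{V}^{\sf T}$. By (2), the covariances then appear only through $X[k]:=P^-[k]\boldsymbol{V}^{\sf T}$ and $Z[k]:=P[k]\boldsymbol{V}^{\sf T}$. Dropping the time index gives

$$
S=\boldsymbol{C}X\boldsymbol{C}_o^{\sf T}+\boldsymbol{R},\qquad HS=X\boldsymbol{C}_o^{\sf T},
\tag{4a}
$$

$$
X-Z=HS(\boldsymbol{V}H)^{\sf T},
\tag{4b}
$$

$$
X=\boldsymbol{A}Z\boldsymbol{A}_o^{\sf T}+\boldsymbol{Q}\boldsymbol{V}^{\sf T}.
\tag{4c}
$$

We call $(X,Z,H,S)$ a *stationary solution* if it satisfies (4) and $\boldsymbol{V}X$ is positive semidefinite.

For a weight $q$, the observable and unobservable states of [1] are $\boldsymbol{V}x$ and $(I_2\otimes q^{\sf T})x$. The stationary gains and covariances of that paper are therefore

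$$
\begin{aligned}
\boldsymbol{H}_o^\star&=\boldsymbol{V}H,&
\boldsymbol{P}_{oo}^\star&=\boldsymbol{V}X,\\
H_{\bar o}^\star&=(I_2\otimes q^{\sf T})H,&
P_{\bar oo}^\star&=(I_2\otimes q^{\sf T})X.
\end{aligned}
\tag{5}
$$

In [1], these are defined as limits of the recursion and are characterized by algebraic equations, which are (4) written in the coordinates (5). A statement about every stationary solution thus covers both descriptions.

### 2.3 Problems to Discuss

We consider the following questions.

- **Q1** Can the weight with $H_{\bar o}^\star=0$, and the corresponding $P_{\bar oo}^\star$, be read directly from (4)?
- **Q2** Does the recursion (3) reach a stationary solution?
- **Q3** How do the conclusions of [1] on long-term stability follow?

Sections 3.1 and 3.2 answer Q1, which is the main theorem. Section 3.3 and Section 4 answer Q2 and Q3, and neither is used in its proof.

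## 3 Analysis of Stationary Kalman Filtering

### 3.1 Balance of Correction and Prediction

Partition the matrices in (4b) into phase and frequency parts as

$$
H=\begin{bmatrix}H_1\\H_2\end{bmatrix},\qquad
S(\boldsymbol{V}H)^{\sf T}=\begin{bmatrix}G_1&G_2\end{bmatrix},\qquad
Z=\begin{bmatrix}Z_{11}&Z_{12}\\Z_{21}&Z_{22}\end{bmatrix}.
$$

The blocks $H_i$ and $Z_{ij}$ have size $N\times(N-1)$, while $G_1$ and $G_2$ are square of order $N-1$. Computing $X-Z$ once from (4b) and once from (4c), we obtain

$$
\begin{bmatrix}H_1G_1&H_1G_2\\H_2G_1&H_2G_2\end{bmatrix}
=\tau\begin{bmatrix}Z_{12}+Z_{21}+\tau Z_{22}&Z_{22}\\Z_{22}&0\end{bmatrix}
+\begin{bmatrix}\varGamma V^{\sf T}&\frac{\tau^2}{2}\Sigma_2V^{\sf T}\\[2pt]\frac{\tau^2}{2}\Sigma_2V^{\sf T}&\tau\Sigma_2V^{\sf T}\end{bmatrix}.
\tag{6}
$$

### 3.2 Ensemble Mean Weight of Kalman Filtering

The following is [1, Theorem 3].

**Theorem 1.** For the model of Section 2.1, take any stationary solution and any weight $q$. Then $H_{\bar o}^\star=0$ if and only if $q=q_\infty$. For this weight,

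$$
P_{\bar oo}^\star=\begin{bmatrix}0&-q_\infty^{\sf T}\Sigma_1V^{\sf T}\\0&0\end{bmatrix}.
\tag{7}
$$

*Proof.* The $(2,2)$-block of (6) and the equality of its off-diagonal blocks give

$$
H_2G_2=\tau\Sigma_2V^{\sf T},\qquad H_1G_2=H_2G_1 .
$$

Since $\Sigma_2V^{\sf T}$ has rank $N-1$, the square matrix $G_2$ is nonsingular. Hence

$$
H_2=\tau\Sigma_2V^{\sf T}G_2^{-1},\qquad H_1=H_2G_1G_2^{-1}.
\tag{8}
$$

Thus the two rows $q^{\sf T}H_1$ and $q^{\sf T}H_2$ of $H_{\bar o}^\star$ both vanish if and only if $q^{\sf T}\Sigma_2V^{\sf T}=0$. This says that $\Sigma_2q\in\ker V=\operatorname{im}\mathbb{1}_N$, that is, $q=q_\infty$.

Now let $q=q_\infty$ and $p_{ij}:=q^{\sf T}Z_{ij}$. Because $H_{\bar o}^\star=0$, (4b) shows that the $p_{ij}$ are the blocks of $P_{\bar oo}^\star$, and (4a) shows that $p_{11}=p_{21}=0$. Multiplying the first block row of (6) by $q^{\sf T}$ leaves

$$
0=\tau\begin{bmatrix}p_{12}+\tau p_{22}+q^{\sf T}\Sigma_1V^{\sf T}&\;p_{22}\end{bmatrix}.
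$$

Therefore $p_{22}=0$ and $p_{12}=-q^{\sf T}\Sigma_1V^{\sf T}$. ∎

This answers Q1. Equation (8) also shows why the weight depends on $\Sigma_2$ alone. The white frequency noise and the measurement noise affect the gain only through the right factors $G_1$ and $G_2$. Every phase correction and every frequency correction therefore lies in the hyperplane $\operatorname{im}\Sigma_2V^{\sf T}=\ker q_\infty^{\sf T}$.

The formulas of [1, Section 4.3.2] for other weights follow by linearity. Any weight can be written as $q=q_\infty+V^{\sf T}a$. Then (5) gives $H_{\bar o}^\star=(I_2\otimes a^{\sf T})\boldsymbol{H}_o^\star$, and $P_{\bar oo}^\star$ is the matrix in (7) plus $(I_2\otimes a^{\sf T})\boldsymbol{P}_{oo}^\star$. In particular, $\boldsymbol{P}_{oo}^\star$ determines $P_{\bar oo}^\star$. The uniqueness that the original proof requires is thus a consequence of Theorem 1.

### 3.3 Convergence to the Stationary Solution

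The analysis in [1] takes the convergence of the cross covariance for granted. We supply a proof, so that Theorem 1 is known to describe the limit of the actual filter. We use the following textbook fact [9, Section 4.4].

*For an observable pair $(\boldsymbol{A}_o,\boldsymbol{C}_o)$ with positive definite process and measurement noise covariances, the prior covariance of the Kalman filter converges to the same limit from every positive semidefinite initial value. The limiting gain $K$ makes $\boldsymbol{A}_o(I-K\boldsymbol{C}_o)$ stable.*

**Lemma 1.** For the model of Section 2.1, there is exactly one stationary solution, and $(X[k],Z[k],H[k],S[k])$ converges to it for every positive semidefinite $P^-[0]$. Moreover, $L:=\boldsymbol{A}_o(I-\boldsymbol{V}H\boldsymbol{C}_o)$ is stable.

*Proof.* By (2) and (3), $\boldsymbol{V}X[k]$ and $\boldsymbol{V}H[k]$ are the prior covariance and gain of the Kalman filter for the observable pair $(\boldsymbol{A}_o,\boldsymbol{C}_o)$. Its process noise covariance $\boldsymbol{V}\boldsymbol{Q}\boldsymbol{V}^{\sf T}$ is positive definite, because $\tau\Sigma_2$ and its Schur complement $\tau\Sigma_1+\frac{\tau^3}{12}\Sigma_2$ in $\boldsymbol{Q}$ are. Hence $L[k]:=\boldsymbol{A}_o(I-\boldsymbol{V}H[k]\boldsymbol{C}_o)$ converges to a stable matrix $L$. Eliminating $Z[k]$, we have

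$$
X[k+1]=\mathcal{T}_k(X[k])+\boldsymbol{Q}\boldsymbol{V}^{\sf T},\qquad
\mathcal{T}_k(Y):=\boldsymbol{A}YL^{\sf T}[k].
$$

The maps $\mathcal{T}_k$ converge to $\mathcal{T}(Y):=\boldsymbol{A}YL^{\sf T}$. The powers of $\mathcal{T}$ tend to zero, since $\boldsymbol{A}^j$ grows linearly and $L^j$ decays geometrically. So the equation $X=\mathcal{T}(X)+\boldsymbol{Q}\boldsymbol{V}^{\sf T}$ has a unique solution $X$, and in a suitable norm $\|\mathcal{T}_k\|\le\rho<1$ for large $k$. For such $k$,

$$
\|X[k+1]-X\|\le\rho\,\|X[k]-X\|+\|\mathcal{T}_k-\mathcal{T}\|\,\|X\|,
$$

which gives $X[k]\to X$. The other three matrices are continuous functions of $X[k]$, so the limit is a stationary solution.

For any stationary solution $X'$, the matrix $\boldsymbol{V}X'$ is a positive semidefinite fixed point of the observable recursion. It therefore yields the same $L$ and the same linear equation, so $X'=X$. ∎

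This answers Q2.

## 4 Application to Explicit Ensemble Mean Synchronization

For completeness, we recover the conclusions that [1] draws from the main theorem. We follow the viewpoint of [1, Section 2.3.2], that the generated time scale is the estimation error, and use the standard separation of estimation and control.

### 4.1 Long-Term Allan Variance

The stationary filter propagates its prior estimate by

$$
\hat x[k+1]=\boldsymbol{A}\hat x[k]+\boldsymbol{B}u[k]+\boldsymbol{A}H\nu[k],\qquad
\nu[k]:=y[k]-\boldsymbol{C}\hat x[k].
\tag{9}
$$

For any input, the error $e:=x-\hat x$ satisfies $e[k+1]=\boldsymbol{A}e[k]+v[k]-\boldsymbol{A}H\nu[k]$. By Theorem 1, multiplication by $I_2\otimes q_\infty^{\sf T}$ removes the last term. Hence

$$
r[k]:=(I_2\otimes q_\infty^{\sf T})e[k]
\tag{10}
$$

is a trajectory of $\Pi(q_\infty)$, where $\Pi(q)$ denotes the free-running ensemble mean

$$
\Pi(q):\quad r[k+1]=Ar[k]+(I_2\otimes q^{\sf T})v[k].
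$$

The system $\Pi(q)$ is a single second-order clock with noise intensities $\sigma_i^2=q^{\sf T}\Sigma_iq$. Such a clock has Allan variance $\sigma_1^2/T+T\sigma_2^2/3$ at averaging time $T$ [10]. Since $\Sigma_2q_\infty$ is a multiple of $\mathbb{1}_N$, every weight satisfies

$$
q^{\sf T}\Sigma_2q=q_\infty^{\sf T}\Sigma_2q_\infty+(q-q_\infty)^{\sf T}\Sigma_2(q-q_\infty).
$$

Thus, for each $q\ne q_\infty$, the Allan variance of $\Pi(q_\infty)$ is smaller than that of $\Pi(q)$ for all sufficiently large $T$.

### 4.2 Synchronization by Intermittent Feedback

Fix a weight $q$, an integer $m\ge1$, and gains $\boldsymbol{F}_o$ and $K_{\bar o}$. Put $\hat\xi_o:=\boldsymbol{V}\hat x$ and $\hat\xi_{\bar o}:=(I_2\otimes q^{\sf T})\hat x$, which together determine $\hat x$. The EEM controller of [1] applies the unique input with

$$
Vu[k]=-\boldsymbol{F}_o\hat\xi_o[k],\qquad
q^{\sf T}u[k]=-F_{\bar o}[k]\hat\xi_{\bar o}[k],
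\tag{11}
$$

where $F_{\bar o}[k]=K_{\bar o}$ if $m$ divides $k$, and $F_{\bar o}[k]=0$ otherwise. The synchronization error is

$$
\delta[k]:=x[k]-(I_2\otimes\mathbb{1}_N)r[k].
$$

We make two conventions of [1] explicit. First, $r$ is the trajectory (10) of $\Pi(q_\infty)$. This choice of $r[0]$ is implicit in the proof of [1, Theorem 4], and any other choice adds a non-decaying term to $\delta$. Second, [1] uses stationarity to express stability of the system. Accordingly, we say that the clocks *synchronize to* $\Pi(q_\infty)$ if, for all deterministic $x[0]$ and $\hat x[0]$, the sequence $\{\delta[jm]\}_{j\ge0}$ approaches a zero-mean stationary Gaussian process in mean square.

**Theorem 2** ([1, Theorem 4]). Under (1), (9), and (11), the clocks synchronize to $\Pi(q_\infty)$ in the above sense if and only if both

$$
M_o:=\boldsymbol{A}_o-\boldsymbol{B}_o\boldsymbol{F}_o,\qquad
M_{\bar o}:=A^m-A^{m-1}BK_{\bar o}
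$$

are stable.

*Proof.* With $e_o:=\boldsymbol{V}e$, we have $\nu=\boldsymbol{C}_oe_o+w$ and

$$
\begin{aligned}
e_o[k+1]&=Le_o[k]+\boldsymbol{V}v[k]-\boldsymbol{A}_o\boldsymbol{H}_o^\star w[k],\\
\hat\xi_o[k+1]&=M_o\hat\xi_o[k]+\boldsymbol{A}_o\boldsymbol{H}_o^\star\nu[k],\\
\hat\xi_{\bar o}[k+1]&=(A-BF_{\bar o}[k])\hat\xi_{\bar o}[k]+AH_{\bar o}^\star\nu[k].
\end{aligned}
$$

Sampled every $m$ steps, this is a time-invariant system driven by white Gaussian noise. Its matrix is block triangular with diagonal blocks $L^m$, $M_o^m$, and $M_{\bar o}$, and $L$ is stable by Lemma 1. By (10),

$$
\delta=\hat x+\bigl(I_2\otimes(I_N-\mathbb{1}_Nq_\infty^{\sf T})\bigr)e .
$$

The matrix multiplying $e$ vanishes on $\ker\boldsymbol{V}$, so $\delta$ is a fixed linear function of $(e_o,\hat\xi_o,\hat\xi_{\bar o})$. This proves sufficiency.

For necessity, take any $x[0]=\hat x[0]$. Then $e$ and $\nu$ have zero mean, so $\mathbb{E}[\delta[jm]]=\mathbb{E}[\hat x[jm]]$. The two components of this mean are $M_o^{jm}\hat\xi_o[0]$ and $M_{\bar o}^j\hat\xi_{\bar o}[0]$. They tend to zero for every initial value only if both matrices are stable. ∎

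Together with Section 4.1, this answers Q3.

## 5 Concluding Remarks

For second-order clocks, the weight selected by stationary Kalman filtering follows from the two identities $H_2G_2=\tau\Sigma_2V^{\sf T}$ and $H_1G_2=H_2G_1$. Stability is used to show that the steady state is reached, but it plays no part in identifying the weight or the cross covariance.

The argument relies on the second-order form of $A$ and on the positive definiteness of $\Sigma_2$. We make no claim about clocks with frequency drift or about the mixed ensembles of [6], for which the balance equation has further blocks.
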